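# The Five Data Complexities of Well-founded Hybrid MKNF over $\mathcal{ALCHI}$ Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The well-founded semantics of hybrid MKNF knowledge bases was designed as a cheaper alternative to the two-valued semantics. However, a well-founded model need not exist, and the general procedures for computing it fall back on exponential search. We determine the cost for each individual ontology. Fix a satisfiable TBox in $\mathcal{ALCHI}$, possibly with safe Boolean roles and Self, and fix which of its predicates DL-safe nondisjunctive rules may assert, query and classically negate. We prove that well-founded entailment, in data complexity and in the worst case over such rule sets, is complete for one of $\mathrm P$, $\mathrm{coNP}$, $\Theta_2^p$, $\Delta_2^p$ and $\Pi_2^p$. The class can be computed, and all five occur. Two-valued entailment is always coNP-complete or $\Pi_2^p$-complete. In the $\Theta_2^p$ case it is coNP-complete, so the well-founded semantics is the harder of the two unless $\mathrm{NP}=\mathrm{coNP}$. With unrestricted classical negation only coNP and $\Pi_2^p$ remain, and both semantics have the same complexity.

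## 1 Introduction

Hybrid MKNF joins a Description Logic (DL) ontology, read under the open-world assumption, with nonmonotonic rules [16]. Its two-valued semantics is intractable even when the ontology is empty. Knorr, Alferes and Hitzler [9] therefore proposed a well-founded semantics, to be computed with polynomially many calls to a DL reasoner. Liu and You [12] showed that this computation covers only some knowledge bases, and that deciding whether a well-founded model exists is intractable in general. Sheela, Rey and De Grancey [17] recently added classical negation to the rules. Their procedure handles every knowledge base, but its last phase enumerates exponentially many candidates.

In an application the ontology is usually fixed, so what matters is the cost over that ontology. Consider an airport with three stands. Let $C_i$ abbreviate $\exists S_i.\top$, meaning that an aircraft has a booking for stand $i$, and let $E$ link aircraft whose stays overlap. The ontology is

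$$\top\sqsubseteq C_1\sqcup C_2\sqcup C_3,\qquad C_i\sqcap\exists E.C_i\sqsubseteq\bot\quad(i=1,2,3).\tag{1}$$

The following rules choose between two timetables:

$$\begin{gathered}\mathbf K\,\mathsf{Plan}(a)\leftarrow\mathbf{not}\,\mathsf{Plan}(b).\qquad \mathbf K\,\mathsf{Plan}(b)\leftarrow\mathbf{not}\,\mathsf{Plan}(a).\\ \mathbf K\,E(X,Y)\leftarrow\mathbf K\,\mathsf{Plan}(Z),\ \mathbf K\,\mathsf{Overlap}(Z,X,Y).\end{gathered}\tag{2}$$

If each timetable admits an assignment of stands, there are two total models. A well-founded model must leave the choice undefined, and the semantics requires all undefined atoms to be jointly satisfiable. It therefore exists only if the *union* of the timetables admits an assignment. The well-founded semantics thus poses a hard question that the two-valued semantics does not ask.

The known bounds concern whole logics, and they do not detect this effect. We classify ontologies one at a time, in the manner of Lutz and Wolter [14]. Our results concern data complexity, DL-safe nondisjunctive rules, and satisfiable TBoxes in $\mathcal{ALCI}b^{\mathsf{Self}}$, which contains $\mathcal{ALCHI}$. The contributions are as follows.

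- (i) We isolate two problems about the ontology: satisfiability of the literals that rules may assert, and entailment from sets of literals *promised to be satisfiable*. Each has an effective dichotomy (Section 4).
- (ii) We prove that these two problems determine the worst-case complexity of well-founded entailment, which is complete for $\mathrm P$, coNP, $\Theta_2^p$, $\Delta_2^p$ or $\Pi_2^p$. We also classify two-valued entailment, and so identify where the well-founded semantics is cheaper, equally expensive, or more expensive (Theorem 5.1).
- (iii) For the language of [17] the classification becomes a coNP versus $\Pi_2^p$ dichotomy, shared by both semantics (Corollary 5.1). Over a single $\mathcal{ALC}$ TBox, classical negation can raise the complexity from $\mathrm P$ to $\Pi_2^p$.

Examples are collected in Appendix A and all proofs in Appendix B.

### 1.1 Hybrid MKNF

We use neither equality nor function symbols, and all predicates have positive arity. Concepts of $\mathcal{ALCI}b^{\mathsf{Self}}$ are built from $\top$, concept names and $\exists R.\mathsf{Self}$ by $\neg$, $\sqcap$ and $\exists\rho.C$. Here $\rho$ is a conjunction of possibly negated roles and inverse roles, at least one of which is not negated. A role inclusion $R\sqsubseteq S$ is expressed by $\exists(R\sqcap\neg S).\top\sqsubseteq\bot$.

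Throughout, $\mathcal O$ is a satisfiable finite set of inclusions between such concepts. Its predicates are the *DL predicates*. A *literal* is an atom or its classical negation, and $\overline\xi$ is the complement of $\xi$. Sets of literals are finite, and ground unless variables are mentioned. A set $A$ of literals is *satisfiable* if $\mathcal O\cup A$ is, and $A\models\xi$ abbreviates $\mathcal O\cup A\models\xi$.

A *rule* $r$ has the form

$$\mathbf K\alpha\leftarrow\mathbf K\beta_1,\dots,\mathbf K\beta_n,\ \mathbf{not}\,\xi_1,\dots,\mathbf{not}\,\xi_m,$$

where $\alpha,\beta_i,\xi_j$ are literals that may contain variables. We put $h(r)=\alpha$, $b^+(r)=\{\beta_1,\dots,\beta_n\}$ and $b^-(r)=\{\xi_1,\dots,\xi_m\}$. A rule is *DL-safe* if each of its variables occurs in a non-DL atom of $b^+(r)$. A knowledge base $\mathcal K=(\mathcal O,\mathcal P)$ has a finite set $\mathcal P$ of DL-safe rules. As in [9, 17], we identify it with its ground instantiation over its own constants. ABox assertions are treated as facts, that is, as rules with empty body.

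Interpretations in MKNF are Herbrand interpretations over a countably infinite set of constants [16]. Let $\mathrm{Mod}(A)$ be the set of those that satisfy $\mathcal O\cup A$.

**Lemma 1.1.**

(a) A set $A$ is satisfiable iff its DL part is satisfiable and its non-DL part contains no complementary pair. In that case $\mathrm{Mod}(A)\neq\emptyset$, and $A$ entails a non-DL literal only if it contains it.

(b) Let $A_1,\dots,A_m$ be satisfiable sets with pairwise disjoint constants. Their union is satisfiable. If $\xi$ shares no constant with any $A_j$ for $j\ne i$, then the union entails $\xi$ iff $A_i\models\xi$.

### 1.2 Three-valued semantics

An *interpretation pair* $(M,N)$ consists of sets of interpretations with $\emptyset\ne N\subseteq M$. We write $M\models\xi$ if $\xi$ holds in every member of $M$. Given pairs $(M',N')$ and $(M,N)$, modal atoms take values in $\mathbf f<\mathbf u<\mathbf t$ as follows [9, 17].

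- $\mathbf K\xi$ is $\mathbf t$ if $M'\models\xi$, is $\mathbf f$ if $N'\not\models\xi$, and is $\mathbf u$ otherwise.
- $\mathbf{not}\,\xi$ is $\mathbf t$ if $N\not\models\xi$, is $\mathbf f$ if $M\models\xi$, and is $\mathbf u$ otherwise.

The pair $(M',N')$ *satisfies $\mathcal K$ relative to* $(M,N)$ if $M'\models\mathcal O$ and the value of each ground rule's head is at least the minimum of the values in its body.

A pair $(M,N)$ is a *three-valued model* of $\mathcal K$ if it satisfies $\mathcal K$ relative to itself and is maximal. Maximality means that no different pair $(M',N')$ with $M\subseteq M'$ and $N\subseteq N'$, and with $M'=N'$ in case $M=N$, satisfies $\mathcal K$ relative to $(M,N)$. We call $\mathcal K$ *MKNF-consistent* if it has such a model.

The *total* models, those with $M=N$, are the two-valued models of [16]. A model $(M,N)$ is *well-founded* if $M_1\subseteq M$ and $N\subseteq N_1$ for every three-valued model $(M_1,N_1)$.

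## 2 Interfaces and Classical Negation

A single parameter covers the languages of [9] and [17] and intermediate ones. A *signed predicate* is a predicate or its negation.

**Definition 2.1 (Interface).** An *interface* is a pair $(H,B)$ of sets of signed predicates. Each of the two sets contains all non-DL predicates, and either all or none of their negations. An *$H$-literal* is a literal whose signed predicate is in $H$, and likewise for $B$. A rule is *over* $(H,B)$ if its head is an $H$-literal and its body contains only $B$-literals.

The language of [9] is the *positive* interface, in which $H$ and $B$ consist of all unnegated predicates. The language $\mathrm{hMKNF}\neg$ of [17] is the *full* interface, in which they consist of all signed predicates.

**Definition 2.2 (Entailment).** Fix a DL-safe rule set $\mathcal P$ over $(H,B)$ and a ground non-DL atom $g$. The input is a set $D$ of $H$-literals, read as facts. Let $\mathcal K=(\mathcal O,\mathcal P\cup D)$.

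- *Well-founded entailment* holds if $\mathcal K$ is MKNF-inconsistent or has a well-founded model in which $\mathbf Kg$ is true.
- *Two-valued entailment* holds if $\mathbf Kg$ is true in every total model of $\mathcal K$.

Either problem is *$\mathcal C$-complete over* $(\mathcal O,H,B)$ if it lies in $\mathcal C$ for all $\mathcal P,g$ and is $\mathcal C$-hard for some $\mathcal P,g$.

A query for any $B$-literal reduces to this form by adding one rule. Our lower bounds use only MKNF-consistent knowledge bases, so they do not depend on the convention for inconsistent ones.

Reductions are many-one and run in polynomial time, or in logarithmic space for $\mathrm P$-hardness. Recall that $\Delta_2^p=\mathrm P^{\mathrm{NP}}$. Its subclass $\Theta_2^p$ permits one round of parallel NP queries or, equivalently, any constant number of rounds [3].

**Definition 2.3.** Let $\mathsf{Sat}$ be the satisfiability problem for sets of $H$-literals. We call $\mathsf{Sat}$

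- *trivial* if every such set is satisfiable;
- *tractable* if it is nontrivial and in $\mathrm P$;
- *hard* if it is NP-hard for sets of DL literals.

Let $\mathsf{Ent}$ be the problem of deciding $A\models\xi$ for a $B$-literal $\xi$ and a set $A$ of $H$-literals that is promised to be satisfiable. We call $\mathsf{Ent}$

- *easy* if some polynomial-time algorithm is correct whenever the promise holds;
- *hard* if there are a DL $B$-literal $\xi$ and a polynomial-time map from propositional formulas $\psi$ to satisfiable sets $A_\psi$ of DL $H$-literals, such that $A_\psi\models\xi$ iff $\psi$ is unsatisfiable.

The promise separates the two problems. For ontology (1) with the positive interface, $\mathsf{Sat}$ is hard and $\mathsf{Ent}$ is easy (Example A.2).

## 3 Three-valued Models as Stable Sets

We recast the stable partitions of [12, 17] as sets of rule heads, using an alternating fixpoint [20]. In this form, only $B$-literals are ever queried.

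**Definition 3.1 (Stable set).** A ground rule $r$ is *active* for a set $A$ of literals if $A\not\models\xi$ for all $\xi\in b^-(r)$. Let $\Gamma(A)$ be the least set $X$ that contains $h(r)$ whenever $r$ is active for $A$ and $X$ entails all of $b^+(r)$. A set $X$ is *stable* if

$$X=\Gamma^2(X),\qquad X\subseteq\Gamma(X),\qquad\Gamma(X)\text{ is satisfiable}.$$

It is *total* if moreover $X=\Gamma(X)$.

The operator $\Gamma$ is antitone, so $\Gamma^2$ is monotone. Iteration from $\emptyset$ computes $\Gamma(A)$ with polynomially many entailment tests. The premise of each test is $A$ or a subset of $\Gamma(A)$.

**Proposition 3.1.** The map $X\mapsto(\mathrm{Mod}(X),\mathrm{Mod}(\Gamma(X)))$ is a bijection from stable sets to three-valued models. Total sets correspond to total models. A model is well-founded iff it corresponds to a least stable set.

By Lemma 1.1(a), $\mathbf Kg$ is true in the model of $X$ iff $g\in X$.

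**Lemma 3.1.**

(a) If the set of all ground rule heads is satisfiable, then the least fixpoint of $\Gamma^2$ is the least stable set.

(b) Let $X_1,X_2$ be stable. The sequence $Z_0=X_1\cap X_2$, $Z_{i+1}=\Gamma^2(Z_i)$ decreases to a limit $Z$. Some stable set is contained in both $X_1$ and $X_2$ iff $\Gamma(Z)$ is satisfiable.

## 4 Classification of the Ontology Component

### 4.1 Typings

The *type* $\mathrm{tp}(d)$ of an element of a model of $\mathcal O$ is the set of subconcepts of $\mathcal O$ that it satisfies. Let $\kappa$ range over sets of DL literals in the single variable $x$, including $R(x,x)$ and its negation. Let $\lambda$ range over sets of DL literals that each contain both $x$ and $y$. Define

$$\begin{aligned}U_\kappa&=\{\mathrm{tp}(d)\mid I\models\mathcal O,\ I\models\kappa(d)\},\\ W_\lambda&=\{(\mathrm{tp}(d),\mathrm{tp}(e))\mid I\models\mathcal O,\ I\models\lambda(d,e)\},\end{aligned}$$

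where $d=e$ is allowed. These finite relations are computable, because two-variable logic is decidable [15]. Models of $\mathcal O$ are closed under disjoint unions, so $W_\emptyset$ contains all pairs of types.

**Definition 4.1 (Typing).** Let $A$ be a set of DL literals over a finite set $V$ of constants. Let $A[a]$ consist of the literals of $A$ that mention only $a$, with $x$ in place of $a$. For $a\ne b$, let $A[a,b]$ consist of those that mention both, with $x,y$ in place of $a,b$. A *typing* of $A$ is a map $\tau$ on $V$ such that $\tau(a)\in U_{A[a]}$ for all $a$, and $(\tau(a),\tau(b))\in W_{A[a,b]}$ for all $a\neq b$.

**Lemma 4.1.** A set of DL literals is satisfiable iff it has a typing. In particular, satisfiability of sets of literals is in NP.

### 4.2 Two dichotomies

A *sorted signature* has finitely many sorts and finitely many binary symbols, each with a sort for both arguments. *Instances* and *templates* are finite structures over it. A template has at least one element, although some of its sorts may be empty. A *solution* is a sort-preserving homomorphism from an instance to a template.

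A family of templates *accepts* an instance if the instance has a solution in some member. An instance is *simple* if it has no constraint of the form $R(v,v)$ and at most one constraint on each unordered pair of variables.

We use the theorem of Bulatov [2] and Zhuk [22], with the criterion of [7, 18]. The constraint satisfaction problem (CSP) of a finite relational structure is in $\mathrm P$ if the structure has a polymorphism satisfying $s(a,r,e,a)=s(r,a,r,e)$, and is NP-complete otherwise.

**Lemma 4.2.** For a finite family of templates, acceptance is in $\mathrm P$ for all instances or is NP-hard for simple instances. An alternative that holds can be computed from the family.

**Proposition 4.1.** $\mathsf{Sat}$ is trivial, tractable or hard. An alternative that holds can be computed from $(\mathcal O,H,B)$.

**Proposition 4.2.** $\mathsf{Ent}$ is easy or hard. An alternative that holds can be computed from $(\mathcal O,H,B)$.

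For Proposition 4.2 we build a typing into the sorts, so that every simple instance describes a satisfiable set of literals. An algorithm for $\mathsf{Ent}$ is not given a typing, and finding one may be NP-hard. It avoids this search by making one copy of each constant for each candidate type. This step adapts a product construction of Guzmán-Pro and Martin [5].

## 5 Complexity of the Well-founded Model

### 5.1 Upper bounds

**Lemma 5.1.** Stability of a given set is decidable in $\Delta_2^p$. It is in NP if $\mathsf{Ent}$ is easy, and in $\mathrm P$ if moreover $\mathsf{Sat}\in\mathrm P$. The same bounds hold for total stability.

**Proposition 5.1.** For all $\mathcal P$ and $g$, well-founded entailment lies in

1. $\Delta_2^p$ if $\mathsf{Sat}$ is trivial, and $\mathrm P$ if moreover $\mathsf{Ent}$ is easy;
2. $\Theta_2^p$ if $\mathsf{Ent}$ is easy;
3. $\Pi_2^p$ in all cases, and coNP if $\mathsf{Sat}$ is tractable and $\mathsf{Ent}$ is easy.

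Two-valued entailment lies in $\Pi_2^p$, and in coNP if $\mathsf{Ent}$ is easy.

### 5.2 Lower bounds

The next two lemmas let a reduction output ground rules and assemble them from independent parts.

**Lemma 5.2.** Fix a finite set of predicates. There is a DL-safe rule set $\mathcal P$ over $(H,B)$ with the following property. Let $G$ be a ground rule set over $(H,B)$ that uses only these predicates and has at most four literals in each body. Then a set $D_G$ of atoms over fresh non-DL predicates is computable in logarithmic space, such that $X\mapsto X\cup D_G$ is a bijection from the stable sets of $(\mathcal O,G)$ to those of $(\mathcal O,\mathcal P\cup D_G)$. Under this bijection, total sets correspond to total sets.

**Lemma 5.3.** Let $G_1,\dots,G_m$ be ground rule sets with pairwise disjoint constants. The stable sets of their union are exactly the sets $X_1\cup\dots\cup X_m$ with each $X_i$ stable for $G_i$.

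From now on we omit $\mathbf K$ in rules. A *letter* is an atom $\mathsf L(c)$, where $\mathsf L$ is a reserved non-DL predicate and $c$ is a constant used for nothing else. The goal $g$ is a fixed letter.

**Definition 5.1.** Let $\varphi$ be a CNF with at most four literals per clause, and let $A$ be a set of $H$-literals. Take a letter $e$, and letters $x^0,x^1$ for each variable $x$ of $\varphi$. The rule set $G(\varphi,A)$ consists of

$$\begin{aligned}&x^1\leftarrow\mathbf{not}\,x^0,\quad x^0\leftarrow\mathbf{not}\,x^1,\quad e\leftarrow x^0,x^1&&\text{for each variable }x,\\ &e\leftarrow\ell_1^*,\dots,\ell_k^*&&\text{for each clause }\ell_1\vee\dots\vee\ell_k,\\ &\alpha\leftarrow e&&\text{for each }\alpha\in A,\end{aligned}$$

where $x^*=x^0$ and $(\neg x)^*=x^1$. For an assignment $\sigma$, let $X_\sigma$ be the set of all letters $x^{\sigma(x)}$.

**Lemma 5.4.** If $A$ is satisfiable, then $G(\varphi,A)$ has a least stable set. If $A$ is unsatisfiable, then its stable sets are exactly the sets $X_\sigma$ with $\sigma\models\varphi$, and all of them are total.

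Thus, for satisfiable $\varphi$, a well-founded model exists iff $A$ is satisfiable or $\varphi$ has no second solution. When $\mathsf{Sat}$ is hard, this is the disjunction of an arbitrary NP condition and an arbitrary coNP condition. Lemma 5.3 conjoins polynomially many such disjunctions, which gives $\Theta_2^p$-hardness.

**Proposition 5.2.** For suitable fixed $\mathcal P$ and $g$, well-founded entailment is hard for

1. $\mathrm P$ in all cases;
2. coNP if $\mathsf{Sat}$ is nontrivial;
3. $\Theta_2^p$ if $\mathsf{Sat}$ is hard;
4. $\Delta_2^p$ if $\mathsf{Sat}$ is trivial and $\mathsf{Ent}$ is hard;
5. $\Pi_2^p$ if $\mathsf{Sat}$ is nontrivial and $\mathsf{Ent}$ is hard.

For suitable $\mathcal P$ and $g$, two-valued entailment is coNP-hard, and it is $\Pi_2^p$-hard if $\mathsf{Ent}$ is hard. All the reductions produce MKNF-consistent knowledge bases. In cases 2, 3 and 5, entailment holds exactly when a well-founded model exists.

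### 5.3 The classification

**Theorem 5.1.** Let $\mathcal O$ be a satisfiable $\mathcal{ALCI}b^{\mathsf{Self}}$ TBox and $(H,B)$ an interface. At least one cell of the following table applies, and such a cell can be computed. It is unique if $\mathrm P\ne\mathrm{NP}$. Well-founded entailment over $(\mathcal O,H,B)$ is complete for the class in that cell.

| | $\mathsf{Ent}$ easy | $\mathsf{Ent}$ hard |
|---|---|---|
| $\mathsf{Sat}$ trivial | $\mathrm P$ | $\Delta_2^p$ |
| $\mathsf{Sat}$ tractable | $\mathrm{coNP}$ | $\Pi_2^p$ |
| $\mathsf{Sat}$ hard | $\Theta_2^p$ | $\Pi_2^p$ |

Moreover:

1. Two-valued entailment is coNP-complete in the left column and $\Pi_2^p$-complete in the right column.
2. In the first row, every knowledge base has a well-founded model. In the other rows, deciding its existence for knowledge bases promised to be MKNF-consistent is complete for the class shown.
3. All five classes occur for $\mathcal{ALC}$ TBoxes with the positive interface.

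Unless the polynomial hierarchy collapses, the well-founded semantics is therefore cheaper than the two-valued one exactly in the first row, and more expensive exactly in the bottom left cell. Unrestricted classical negation removes both possibilities.

**Corollary 5.1.** Let $\mathcal O$ be as in Theorem 5.1, with the full interface. Satisfiability of sets of literals is in $\mathrm P$ or NP-complete. In the first case, well-founded and two-valued entailment are both coNP-complete. In the second case, both are $\Pi_2^p$-complete.

A promise that the well-founded model exists does not restore tractability.

**Proposition 5.3.** Suppose that $\mathsf{Sat}$ is nontrivial or $\mathsf{Ent}$ is hard. Unless $\mathrm{NP}=\mathrm{RP}$, there is a fixed $\mathcal P$ for which no polynomial-time algorithm lists the non-DL atoms true in the well-founded model on all inputs where that model exists.

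## 6 Discussion and Related Works

The following table compares our results with the closest earlier ones.

| Work | Semantics | Classical negation in rules | Scope | Complexity |
|---|---|---|---|---|
| [16] | two-valued | via generalized atoms | whole DLs | coNP for polynomial DLs, $\Pi_2^p$ for coNP DLs |
| [9] | well-founded | unary, by translation | coherent knowledge bases (see [12]) | polynomial with a DL oracle |
| [12] | three-valued | no | all knowledge bases | intractable already for polynomial DLs |
| [17] | well-founded | yes | all knowledge bases | exponential time with oracles |
| Theorem 5.1 | well-founded and two-valued | any interface | each $\mathcal{ALCI}b^{\mathsf{Self}}$ TBox | matching bounds |

The upper bounds in the first row of Theorem 5.1 come from the alternating fixpoint of [9]. The general $\Pi_2^p$ bound for two-valued entailment is due to [16]. Stronger propagation operators appear in [6, 8, 13, 17]. Proposition 5.3 shows that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time operator is complete for all rule sets outside the top left cell.

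Classifying single ontologies through CSPs goes back to Lutz and Wolter [14] and Bienvenu et al. [1], who treat monotone queries. Lemma 4.1 and Proposition 4.1 adapt that connection to negated roles. Lemma 4.2 combines the treatment of finite families of templates in [1] with an elementary case of sparse incomparability [4, 11]. Guzmán-Pro and Martin [5] prove a dichotomy for CSPs whose inputs are promised to map to a second finite structure. Proposition 4.2 carries their idea over to a distinguished query literal and simple instances. The counting argument in the $\Theta_2^p$ reduction is standard [3, 21]. The new results are that the two problems of Definition 2.3 determine the complexity of the nonmonotonic language, and the classification that follows.

The classification takes the worst case over rule sets, so a particular rule set may be easier. It does not cover transitive roles, nominals or counting. However, Propositions 5.1 and 5.2 use the ontology language only through Lemma 1.1 and the NP bound of Lemma 4.1. They apply to any equality-free ontology with these properties. Counting is likely to be a real obstacle, since query evaluation over $\mathcal{ALCF}$ TBoxes has no dichotomy unless $\mathrm P=\mathrm{NP}$ [14].

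## 7 Conclusion and Future Work

For every satisfiable $\mathcal{ALCI}b^{\mathsf{Self}}$ TBox and every interface, we have determined the worst-case data complexity of DL-safe nondisjunctive hybrid MKNF under both semantics. The well-founded semantics lowers this complexity only when the rules cannot assert an unsatisfiable set of literals. Unrestricted classical negation always lets them do so. It remains open to extend the classification to transitive roles and nominals, and to find the exact complexity of determining the cell of a given TBox.

## A Examples

For a concept $Z$, let $\mathcal O(Z)$ be ontology (1) with $\bot$ replaced by $Z$. The examples establish the following classes for well-founded entailment.

| TBox | Positive interface | Full interface |
|---|---|---|
| $\emptyset$ | $\mathrm P$ | coNP |
| $\mathcal O_1=\{Q\sqcap Q'\sqsubseteq\bot\}$ | coNP | coNP |
| $\mathcal O_2=\mathcal O(\bot)$ | $\Theta_2^p$ | $\Pi_2^p$ |
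| $\mathcal O_3=\mathcal O(F)\cup\{\exists R.F\sqsubseteq F\}$ | $\Delta_2^p$ | $\Pi_2^p$ |
| $\mathcal O_1\cup\mathcal O_3$ | $\Pi_2^p$ | $\Pi_2^p$ |
| $\mathcal O_4=\mathcal O(F_1\sqcup F_2)$ | $\mathrm P$ | $\Pi_2^p$ |

**Example A.1.** Over $\emptyset$ and $\mathcal O_1$, satisfiability of sets of literals is in $\mathrm P$, so $\mathsf{Ent}$ is easy. Among the four combinations with an interface, $\mathsf{Sat}$ is trivial only for $\emptyset$ with the positive interface.

**Example A.2.** Over $\mathcal O_2$, the $E$-atoms of a graph are satisfiable iff the graph is 3-colourable. So $\mathsf{Sat}$ is hard, and Corollary 5.1 settles the full interface.

Let $A$ be a set of atoms with a model $I$, and let $\xi\notin A$ be an atom. Take the constants of $A$ and $\xi$ together with a new element $w$. Make true exactly the atoms of $A$, the atom $S_1(w,w)$, and $S_i(v,w)$ for each of these constants $v$ that lies in $C_i^I$. Every constant keeps its colours, so this is a model of $\mathcal O_2\cup A$ in which $\xi$ is false. Hence $\mathsf{Ent}$ is easy for the positive interface.

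Since $\mathcal O_2$ has no concept names, the class is still $\Theta_2^p$ if every predicate other than its roles may be negated. The rise to $\Pi_2^p$ is thus caused by negated roles, which [17] permits and the translation of [9] does not cover.

**Example A.3.** Over $\mathcal O_3$ with the positive interface, $\mathsf{Sat}$ is trivial, because making every atom true gives a model. To the $E$-atoms of a graph, add $R(a,v)$ for a new constant $a$ and all vertices $v$. If the graph is 3-colourable, there is a model in which $F$ is empty. Otherwise, every model has a vertex in $F$ and so satisfies $F(a)$. Hence $\mathsf{Ent}$ is hard. Adding $\mathcal O_1$ or classical negation makes $\mathsf{Sat}$ nontrivial and keeps $\mathsf{Ent}$ hard.

**Example A.4.** Over $\mathcal O_4$, let $A$ be a set of atoms and $\xi\notin A$ an atom. Choose $j$ such that $F_j$ is not the predicate of $\xi$. Extend $A$ by a new element $w$ and by $S_1(v,w)$ and $F_j(v)$ for every element $v$. This is a model in which $\xi$ is false. For the positive interface, $\mathsf{Sat}$ is therefore trivial and $\mathsf{Ent}$ is easy. For the full interface, asserting $\neg F_1(v)$ and $\neg F_2(v)$ at all vertices expresses 3-colourability, and Corollary 5.1 applies.

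## B Proofs

### B.1 Models and stable sets

**Proof of Lemma 1.1.** (a) The conditions are clearly necessary. Conversely, take a countable model of $\mathcal O$ and the DL part of $A$. Choose a surjection from the set of all constants onto its domain that agrees with the interpretation of the finitely many constants mentioned. Pulling the relations back along this map preserves equality-free sentences and gives a Herbrand model. In it, non-DL atoms can be set freely. For the last claim, apply the criterion to $A\cup\{\overline\xi\}$.

(b) Every role expression $\rho$ has a positive conjunct. By induction on concepts, an element of a disjoint union therefore satisfies the same concepts as in its own component. So a disjoint union of models of $\mathcal O\cup A_i$ is a model of $\mathcal O$ and of the union of the $A_i$. For the entailment claim, replace $A_i$ by $A_i\cup\{\overline\xi\}$. ∎

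**Proof of Proposition 3.1.** For a set $Z$ of interpretations, call $r$ *$Z$-active* if $Z\not\models\xi$ for all $\xi\in b^-(r)$. Define $\gamma(Z)$ like $\Gamma$, using the $Z$-active rules. Then $\gamma$ is monotone in $Z$, and $\Gamma(A)=\gamma(\mathrm{Mod}(A))$ by Lemma 1.1(a).

Call a set $Z'$ of models of $\mathcal O$ *$Z$-closed* if $Z'\models b^+(r)$ implies $Z'\models h(r)$ for every $Z$-active rule $r$. The set $\mathrm{Mod}(\gamma(Z))$ is $Z$-closed. By induction on the stages of $\gamma(Z)$, it contains every $Z$-closed set.

A rule is satisfied iff its head is $\mathbf t$ whenever its body is $\mathbf t$, and its head is at least $\mathbf u$ whenever its body is. Hence $(M',N')$ satisfies $\mathcal K$ relative to $(M,N)$ iff $M'$ is $N$-closed and $N'$ is $M$-closed.

Put $M^*=\mathrm{Mod}(\gamma(N))$ and $N^*=\mathrm{Mod}(\gamma(M))$. If $(M,N)$ is a model, then $M\subseteq M^*$ and $N\subseteq N^*\subseteq M^*$. Also $M^*=N^*$ when $M=N$. The pair $(M^*,N^*)$ satisfies $\mathcal K$ relative to $(M,N)$, so maximality gives $(M,N)=(M^*,N^*)$. Conversely, a pair satisfying this equation satisfies $\mathcal K$ relative to itself and is maximal.

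For a model, put $X=\gamma(N)$ and $Y=\gamma(M)$. Then $M=\mathrm{Mod}(X)$ and $N=\mathrm{Mod}(Y)\neq\emptyset$. It follows that $Y=\Gamma(X)$, $X=\Gamma(Y)$ and $X\subseteq Y$, so $X$ is stable. Conversely, the pair associated with a stable set $X$ satisfies the equation and has $\gamma(N)=X$. This proves the bijection, and $M=N$ iff $X=Y$.

Finally, let $X_1$ correspond to $(M_1,N_1)$. If $X\subseteq X_1$, then $M_1\subseteq M$, and $N\subseteq N_1$ because $\Gamma$ is antitone. If $N\subseteq N_1$, then $X=\gamma(N)\subseteq\gamma(N_1)=X_1$. ∎

**Proof of Lemma 3.1.** (a) Let $X$ be the least fixpoint of $\Gamma^2$. The set $\Gamma(X)$ is also a fixpoint, so $X\subseteq\Gamma(X)$. It is satisfiable by assumption. Thus $X$ is stable, and it is contained in every stable set.

(b) Monotonicity gives $\Gamma^2(Z_0)\subseteq\Gamma^2(X_j)=X_j$ for $j=1,2$. So $Z_1\subseteq Z_0$, and the sequence decreases. Its limit satisfies $Z=\Gamma^2(Z)$ and

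$$Z\subseteq X_1\subseteq\Gamma(X_1)\subseteq\Gamma(Z).$$

If $\Gamma(Z)$ is satisfiable, then $Z$ is stable. Conversely, a stable set $X\subseteq Z_0$ is contained in every $Z_i$ by induction. Then $\Gamma(Z)\subseteq\Gamma(X)$, which is satisfiable. ∎

### B.2 The ontology component

**Proof of Lemma 4.1.** The types of the constants in a model form a typing. Conversely, let $\tau$ be a typing, where we may assume $V\neq\emptyset$. For each $a\in V$, choose a model $I_a$ of $\mathcal O$ with an element $d_a$ of type $\tau(a)$ that satisfies $A[a]$. Form the disjoint union of these models.

For each unordered pair $a\ne b$, choose a model $J$ and elements $d,e$ witnessing $(\tau(a),\tau(b))\in W_{A[a,b]}$. Between $d_a$ and $d_b$, in each direction, add exactly the role edges that hold between $d$ and $e$ in $J$. With $a$ interpreted as $d_a$, all literals of $A$ hold.

We show by induction that every element satisfies the same subconcepts of $\mathcal O$ as in its own component. Concept names and loops are unchanged, and the Boolean cases are immediate. For $\exists\rho.C$, the witnesses inside the component are unchanged. A witness outside it requires an added edge, since $\rho$ has a positive conjunct. So suppose that $d_b$ is a witness for $d_a$. Then $\rho(d,e)$ holds in the corresponding model $J$. By induction $C\in\tau(b)=\mathrm{tp}(e)$, and therefore $\exists\rho.C\in\mathrm{tp}(d)=\tau(a)$. This completes the induction, so the structure satisfies $\mathcal O$.

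A typing can be checked in polynomial time, and Lemma 1.1(a) handles non-DL literals. ∎

**Proof of Lemma 4.2.** *One template.* All instances are solvable iff the instance with one variable per sort and all possible constraints is solvable. This can be tested, and in that case the problem is trivial.

Otherwise, regard the template as an ordinary structure with one unary relation per sort. An ordinary instance that forces two sorts on some variable has no solution, and we map it to a fixed unsolvable sorted instance. Any other ordinary instance becomes sorted when its unconstrained variables are removed. So the sorted and ordinary problems are polynomially equivalent, and the Bulatov–Zhuk theorem gives an effective dichotomy.

*Families.* Repeatedly delete a member that has a homomorphism to another remaining member. This does not change acceptance. If all remaining members have tractable problems, acceptance is in $\mathrm P$. Otherwise, let $\mathfrak T$ be a remaining member with an NP-hard problem. The disjoint union of an instance $J$ with $\mathfrak T$ is accepted iff $J$ has a solution in $\mathfrak T$. So acceptance is NP-hard.

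*Simple instances.* Let $d$ bound the sizes of the templates. Use as colours the $m$ pairs $(R,+)$ and $(R,-)$, where $R$ ranges over the symbols. For a large constant multiple $k$ of $2d$, there is a colouring $c$ of $\{1,\dots,k\}^2$ in which every rectangle $X\times Y$ with $|X|,|Y|\ge k/(2d)$ contains every colour. Indeed, a random colouring fails with probability at most

$$4^k\,m\,(1-1/m)^{k^2/(4d^2)}<1.$$

Order the variables of an instance $J$. The instance $J'$ has variables $(v,i)$ for $1\le i\le k$, each with the sort of $v$, ordered lexicographically. For $(v,i)<(w,j)$, it has the constraint

- $R((v,i),(w,j))$ if $c(i,j)=(R,+)$ and $R(v,w)$ is in $J$;
- $R((w,j),(v,i))$ if $c(i,j)=(R,-)$ and $R(w,v)$ is in $J$.

Then $J'$ is simple, and every solution of $J$ lifts to $J'$.

Given a solution of $J'$, assign to $v$ a most frequent value among its copies. Let $X_v$ be the set of indices with that value, so that $|X_v|\ge k/d$. Consider a constraint $R(v,w)$ of $J$. If $v<w$, use the colour $(R,+)$ in $X_v\times X_w$. If $w<v$, use $(R,-)$ in $X_w\times X_v$. If $v=w$, use $(R,+)$ in the product of the first and the last $k/(2d)$ elements of $X_v$. In each case a constraint of $J'$ shows that the chosen values satisfy $R$. Thus $J$ and $J'$ are solvable in the same templates. ∎

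In the next two proofs, $\kappa$ and $\lambda$ range over sets of DL $H$-literals. By Lemma 1.1(a), non-DL literals can be handled separately in polynomial time.

**Proof of Proposition 4.1.** $\mathsf{Sat}$ is trivial iff $H$ contains no negated non-DL predicate and the set of all DL $H$-literals over a single constant is satisfiable. Necessity is clear. For sufficiency, let $d$ interpret that constant in a model. Then $d$ satisfies every $\kappa$ and $(d,d)$ satisfies every $\lambda$. The constant map to $\mathrm{tp}(d)$ is therefore a typing of every set of DL $H$-literals. This condition is decidable.

Otherwise, take the sets $\kappa$ as sorts and the triples $(\lambda,\kappa,\kappa')$ as symbols. Interpret them by $U_\kappa$ and $W_\lambda\cap(U_\kappa\times U_{\kappa'})$. A set of DL $H$-literals gives an instance whose solutions are its typings. Conversely, a simple instance gives the set that contains $\kappa(v)$ for each variable and $\lambda(v,w)$ for each constraint. Its typings are the solutions of the instance, because the instance is simple and $W_\emptyset$ is full. Now apply Lemmas 4.1 and 4.2. ∎

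**Proof of Proposition 4.2.** A *frame* $\theta=(\xi,A_0,\tau_0)$ consists of

- a DL $B$-literal $\xi$, whose set of constants we call $V_0$;
- a set $A_0$ of DL $H$-literals over $V_0$;
- a typing $\tau_0$ of $A_0$ on $V_0$.

Since $|V_0|\le2$, there are finitely many frames up to renaming.

A *profile* is a tuple $p=(\kappa,(\lambda_a)_{a\in V_0})$. In a set $A$, a constant $v\notin V_0$ has the profile $p_v=(A[v],(A[a,v])_{a\in V_0})$. For a map $\tau$ from $V_0$ to types, put

$$\mathrm{Dom}_\tau(p)=\{t\in U_\kappa\mid(\tau(a),t)\in W_{\lambda_a}\text{ for all }a\in V_0\}.$$

The sorts of a frame $\theta$ are the pairs $(p,t)$ with $t\in\mathrm{Dom}_{\tau_0}(p)$. Its symbols are the triples $(\lambda,(p,t),(p',t'))$ with $(t,t')\in W_\lambda$.

For each typing $\tau_1$ of $A_0\cup\{\overline\xi\}$ on $V_0$, define a template $\mathfrak T_{\tau_1}$. It interprets the sort $(p,t)$ by a copy of $\mathrm{Dom}_{\tau_1}(p)$, and each symbol by the corresponding restriction of $W_\lambda$. The sorts with empty profile are interpreted by all types, so the template is nonempty. Let $\mathcal F_\theta$ be the family of these templates, and apply Lemma 4.2 to each $\mathcal F_\theta$.

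*Case 1: acceptance by some $\mathcal F_\theta$ is NP-hard for simple instances.* For a simple instance $J$, regard its variables as new constants. Let $A_J$ consist of

- the set $A_0$;
- the literals $\kappa(v)$ and $\lambda_a(a,v)$ prescribed by the sort of each variable $v$;
- the literals $\lambda(v,w)$ prescribed by each constraint.

Extend $\tau_0$ by sending each variable of sort $(p,t)$ to $t$. By simplicity and the choice of sorts and symbols, this is a typing. So $A_J$ is satisfiable.

A typing of $A_J\cup\{\overline\xi\}$ is precisely a typing $\tau_1$ of $A_0\cup\{\overline\xi\}$ together with a solution of $J$ in $\mathfrak T_{\tau_1}$. Hence $A_J\not\models\xi$ iff $\mathcal F_\theta$ accepts $J$. Therefore $\mathsf{Ent}$ is hard.

*Case 2: acceptance by every $\mathcal F_\theta$ is in $\mathrm P$.* Let $A$ be satisfiable and let $\xi$ be given. Let $A_0$ be the part of $A$ over $V_0$, and order the other constants of $A$. For each typing $\tau_0$ of $A_0$, build an instance $J(\tau_0)$ for the frame $(\xi,A_0,\tau_0)$ as follows.

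- For $v\notin V_0$ and $t\in\mathrm{Dom}_{\tau_0}(p_v)$, there is a variable $(v,t)$ of sort $(p_v,t)$.
- For variables $(v,t)$ and $(w,t')$ with $v<w$ and $(t,t')\in W_{A[v,w]}$, there is a constraint from the first to the second with $\lambda=A[v,w]$.

This gives a bounded number of instances of polynomial size. We claim that $A\not\models\xi$ iff each of them is accepted by the family of its frame.

Suppose that $\tau$ is a typing of $A\cup\{\overline\xi\}$, and let $\tau_1$ be its restriction to $V_0$. For every $\tau_0$, the map $(v,t)\mapsto\tau(v)$ is a solution of $J(\tau_0)$ in $\mathfrak T_{\tau_1}$.

Conversely, suppose that all the instances are accepted. By the promise, $A$ has a typing $\tau$. Let $\tau_0$ be its restriction to $V_0$, and let $s$ be a solution of $J(\tau_0)$ in some $\mathfrak T_{\tau_1}$. Each $(v,\tau(v))$ is a variable of $J(\tau_0)$, and any two of these variables are joined by the constraint for $A[v,w]$. Hence $\tau_1$, extended by $v\mapsto s(v,\tau(v))$, is a typing of $A\cup\{\overline\xi\}$. This proves the claim, so $\mathsf{Ent}$ is easy. ∎

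### B.3 Upper bounds

For fixed $\mathcal P$, the ground instantiation has size polynomial in $D$.

**Proof of Lemma 5.1.** By Lemma 4.1, an NP oracle decides satisfiability and entailment. With it, $\Gamma$ is computable in polynomial time.

If $\mathsf{Sat}\in\mathrm P$ and $\mathsf{Ent}$ is easy, no oracle is needed. An unsatisfiable premise entails everything, and a satisfiable one is passed to the algorithm for $\mathsf{Ent}$.

Suppose only that $\mathsf{Ent}$ is easy. Given $X$, guess a set $Y\supseteq X$ of heads and a certificate that $Y$ is satisfiable. Compute $\Gamma(X)$ and $\Gamma(Y)$ with the algorithm for $\mathsf{Ent}$, rejecting as soon as a head outside $Y$ is derived. Every premise tested is a subset of $Y$, so every answer is correct. Accept iff $\Gamma(X)=Y$ and $\Gamma(Y)=X$. For total stability, also require $Y=X$. ∎

**Proof of Proposition 5.1.** (1) By Lemma 3.1(a), the least stable set is reached by polynomially many applications of $\Gamma^2$ to $\emptyset$. This can be done with an NP oracle. All premises are satisfiable, so an easy $\mathsf{Ent}$ replaces the oracle.

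(2) By Lemma 5.1, the following questions are in NP: whether a stable set exists, and, for each head $\alpha$, whether some stable set omits $\alpha$. Ask them in parallel, and accept if there is no stable set. Otherwise the answers determine the intersection $X^*$ of all stable sets. A least stable set exists iff $X^*$ is stable, which is one further NP query. Accept iff $X^*$ is stable and contains $g$. This uses two rounds of queries, so the problem is in $\Theta_2^p$ [3].

(3) A finite nonempty partial order has a least element iff any two of its elements have a common lower bound. So entailment fails iff some stable set omits $g$, or two stable sets have no stable set below both. Guess one or two sets, and verify this using Lemmas 5.1 and 3.1(b). The verification takes polynomial time with an NP oracle. It needs no oracle if $\mathsf{Sat}$ is tractable and $\mathsf{Ent}$ is easy.

Finally, two-valued entailment fails iff some total stable set omits $g$. Guess such a set and apply Lemma 5.1. ∎

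### B.4 Lower bounds

**Proof of Lemma 5.2.** The *shape* of a ground rule is obtained by putting a different variable in each argument position. There are finitely many shapes. For each shape $s$ with variables $\vec x$, put into $\mathcal P$ the rule $s$ with the additional body atom $q_s(\vec x)$, where $q_s$ is a fresh non-DL predicate. We call these atoms *guards*. They make $\mathcal P$ DL-safe. Let $D_G$ contain the guard of each rule of $G$.

Let $\Gamma$ and $\Gamma'$ be the operators of $G$ and $\mathcal P\cup D_G$. If $A$ contains no guard predicate, then $A$ and $A\cup D_G$ entail the same guard-free literals, by Lemma 1.1(a). Hence

$$\Gamma'(A\cup D_G)\supseteq\Gamma(A)\cup D_G.\tag{3}$$

If the right side is satisfiable, it entails no guard outside $D_G$. It is then closed under all active rules, so equality holds. Thus (3) is an equality whenever either side is satisfiable.

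Every stable set for $\Gamma'$ has the form $X\cup D_G$ with $X$ guard-free. If $X$ is stable for $\Gamma$, or $X\cup D_G$ is stable for $\Gamma'$, then (3) is an equality for $A=X$ and for $A=\Gamma(X)$. So each is stable iff the other is, and likewise for totality. ∎

**Proof of Lemma 5.3.** Let $\Gamma_i$ be the operator of $G_i$ and $\Gamma$ that of the union. Let each $A_i$ be a satisfiable set of heads of $G_i$. By Lemma 1.1(b), a rule of $G_i$ is active for $\bigcup_jA_j$ iff it is active for $A_i$. Hence

$$\Gamma\Big(\bigcup_iA_i\Big)\supseteq\bigcup_i\Gamma_i(A_i).$$

If the right side is satisfiable, it is closed under all active rules, again by Lemma 1.1(b). So equality holds whenever either side is satisfiable.

Suppose that $\bigcup_i X_i$ is stable, or that every $X_i$ is. Applying the equality to $A_i=X_i$ and then to $A_i=\Gamma_i(X_i)$ gives the other statement. ∎

**Proof of Lemma 5.4.** If $A$ is satisfiable, so is the set of all heads, and Lemma 3.1(a) applies.

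Let $A$ be unsatisfiable, let $X$ be stable, and put $Y=\Gamma(X)$. Both sets are satisfiable, so they entail only the letters they contain. We have $e\notin Y$, since otherwise $A\subseteq Y$. Hence $Y$ does not contain both $x^0$ and $x^1$.

Now $x^i\in Y$ iff $x^{1-i}\notin X$, so $X$ contains at least one of the two letters. Since $X\subseteq Y$, both sets contain exactly one, and it is the same one. This defines an assignment $\sigma$. The clause rules and $e\notin Y$ give $\sigma\models\varphi$. No rule with body $e$ fires, so $X=Y=X_\sigma$.

Conversely, if $\sigma\models\varphi$, then $X_\sigma$ is satisfiable and $\Gamma(X_\sigma)=X_\sigma$. ∎

**Proof of Proposition 5.2.** By Lemma 5.2, it suffices to construct ground rule sets with at most four literals per body, over a fixed finite set of predicates. When $\mathsf{Sat}$ is nontrivial, let $A_\bot$ be a fixed unsatisfiable set of $H$-literals, on constants of its own.

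*Case 1.* Write a monotone circuit with given inputs as positive rules over letters, with output $g$. Then $\Gamma$ is constant, and the only stable set consists of the true gates. Monotone circuit evaluation is $\mathrm P$-hard.

*Case 2.* For a 3CNF $\chi$, take a new variable $z$. Let $\chi^\circ$ have the clause $\neg z\vee c$ for each clause $c$ of $\chi$, and $z\vee\neg x$ for each variable $x$ of $\chi$. Its solutions are the all-zero assignment and the solutions of $\chi$ extended by $z=1$.

Distinct sets $X_\sigma$ are incomparable. By Lemma 5.4, $G(\chi^\circ,A)$ therefore always has a stable set, and

$$G(\chi^\circ,A)\text{ has a least stable set}\iff A\text{ is satisfiable or }\chi\text{ is unsatisfiable}.\tag{4}$$

Take $A=A_\bot$ and add the fact $g$. Entailment then holds iff $\chi$ is unsatisfiable.

*Case 3.* Consider a polynomial-time machine that makes $m$ parallel NP queries on a given input. For $0\le k\le m$, the Cook–Levin theorem gives 3CNFs $\psi_k$ and $\chi_k$ with the following properties.

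- $\psi_k$ is satisfiable iff at least $k+1$ of the queries are positive.
- $\chi_k$ is satisfiable iff there is a set of $k$ positive queries such that the machine rejects when exactly these are answered positively.

Let $k^*$ be the number of positive queries. For $k<k^*$, the formula $\psi_k$ is satisfiable. For $k>k^*$, the formula $\chi_k$ is unsatisfiable. For $k=k^*$, the formula $\psi_k$ is unsatisfiable, and $\chi_k$ is satisfiable iff the machine rejects. So the machine accepts iff, for every $k$, $\psi_k$ is satisfiable or $\chi_k$ is unsatisfiable.

Since $\mathsf{Sat}$ is hard, we can compute sets $A_k$ of DL $H$-literals that are satisfiable iff $\psi_k$ is. Take the union of the rule sets $G(\chi_k^\circ,A_k)$, on pairwise disjoint constants, and add the fact $g$. By Lemma 5.3, its stable sets form a product of nonempty partial orders. This product has a least element iff every factor has one. By (4), that happens iff the machine accepts.

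*A construction for hard $\mathsf{Ent}$.* Let $\xi$ and $\psi\mapsto A_\psi$ be as in Definition 2.3. Given $\psi(\vec x,\vec y)$ and a tuple $u$ of values for $\vec x$, write $A_u$ for $A_{\psi(u,\vec y)}$. By renaming the constants other than those of $\xi$, we may assume that $\xi$ and all the $A_u$ are over one set $V$ of polynomial size.

There are polynomially many DL $H$-literals $\alpha$ over $V$. In polynomial time we can therefore build a Boolean circuit with input $u$ and outputs $o_\alpha$, where $o_\alpha$ is true iff $\alpha\in A_u$. Push negations to the inputs and use gates of fan-in two. Write the circuit as positive rules over letters, with $x_i^1$ and $x_i^0$ for the positive and negated inputs. Add the rules $\alpha\leftarrow o_\alpha$, and call the result $\mathrm{Circ}(\psi)$.

In the uses below, no other rule derives a gate letter or a literal mentioning a constant of $V$. Lemma 1.1 then gives the following property.

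> (∗) Suppose that a value of $\Gamma$ is satisfiable and contains exactly the input letters for $u$. Then it contains exactly the true gates, and its literals over $V$ are exactly $A_u$. It entails $\xi$ iff $\psi(u,\vec y)$ is unsatisfiable.

For a stable set $X$, both $X$ and $\Gamma(X)$ are satisfiable values of $\Gamma$.

*Case 4.* It is $\Delta_2^p$-hard to decide whether the lexicographically greatest solution of a satisfiable formula $\psi(x_1,\dots,x_n)$ has $x_n=1$ [10]. For each $i$, let $\psi_i$ be $\psi$ with $x_i$ set to $1$, regarding $x_1,\dots,x_{i-1}$ as inputs. Take the rule sets $\mathrm{Circ}(\psi_i)$, sharing only their input letters, with renamed copies $\xi_i$ of $\xi$. Add

$$x_i^0\leftarrow\xi_i,\qquad x_i^1\leftarrow\mathbf{not}\,\xi_i,\qquad g\leftarrow x_n^1.$$

Since $\mathsf{Sat}$ is trivial, there is a least stable set $X$. Suppose that $X$ and $\Gamma(X)$ both encode the first $i-1$ bits of the greatest solution. By (∗), both entail $\xi_i$ if its $i$-th bit is $0$, and neither does otherwise. So both encode the $i$-th bit as well. By induction, $g\in X$ iff the last bit is $1$.

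*Case 5.* Given $\forall\vec x\,\exists\vec y\,\psi$, let $\varphi=\bigwedge_i(z\vee\neg x_i)$. Take

$$G(\varphi,A_\bot)\ \cup\ \mathrm{Circ}(\psi)\ \cup\ \{\,e\leftarrow z^1,\mathbf{not}\,\xi.\quad g\leftarrow z^0.\,\}$$

Let $X$ be stable. As in Lemma 5.4, $e\notin\Gamma(X)$, and $X$ and $\Gamma(X)$ encode the same solution $\sigma$ of $\varphi$. Let $u$ be its restriction to $\vec x$. By (∗), both sets consist of $X_\sigma$, the true gates and $A_u$, together with $g$ if $\sigma(z)=0$. If $\sigma(z)=1$, then $e\notin\Gamma(X)$ forces $X\models\xi$, so $\psi(u,\vec y)$ is unsatisfiable.

Conversely, suppose that $\sigma$ is all-zero, or that $\sigma(z)=1$ and $\psi(u,\vec y)$ is unsatisfiable. The set just described is satisfiable because $A_u$ is. No rule for $e$ fires, and the set is a fixpoint of $\Gamma$.

The stable sets are thus one set containing $g$, for the all-zero assignment, and one set omitting $g$ for each counterexample $u$. They are pairwise incomparable. So a well-founded model exists iff the quantified formula is true, and in that case it makes $g$ true.

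*Two-valued entailment.* In Case 5, replace $A_\bot$ by $\emptyset$ and add $f\leftarrow e,\mathbf{not}\,f$ for a new letter $f$. A total stable set cannot contain $e$, since it would then contain $f$ iff it did not. The argument of Case 5 therefore describes exactly the total stable sets. All of them contain $g$ iff the quantified formula is true. This gives $\Pi_2^p$-hardness whenever $\mathsf{Ent}$ is hard.

For coNP-hardness, take $G(\chi^\circ,\emptyset)$ with the rules $f\leftarrow e,\mathbf{not}\,f$ and $g\leftarrow z^0$. Its total stable sets correspond to the solutions of $\chi^\circ$. All of them contain $g$ iff $\chi$ is unsatisfiable. ∎

### B.5 The classification

**Proof of Theorem 5.1.** Propositions 4.1 and 4.2 compute a cell that applies. A trivial $\mathsf{Sat}$ is neither tractable nor hard. If $\mathsf{Sat}$ is both tractable and hard, or $\mathsf{Ent}$ is both easy and hard, then $\mathrm P=\mathrm{NP}$.

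The table and item 1 follow from Propositions 5.1 and 5.2. In the first row, item 2 is Lemma 3.1(a). In the other rows, its lower bounds are part of Proposition 5.2. Its upper bounds follow by adding a fresh atom $g$ as a fact, after renaming any occurrence of its predicate in the data. Item 3 is shown in Appendix A. ∎

**Proof of Corollary 5.1.** For the full interface, $\mathsf{Sat}$ is nontrivial.

Suppose that $\mathsf{Ent}$ is easy. A set $\{\alpha_1,\dots,\alpha_m\}$ is satisfiable iff $\{\alpha_1,\dots,\alpha_{i-1}\}\not\models\overline{\alpha_i}$ for all $i$. Each $\overline{\alpha_i}$ is a $B$-literal. Perform these tests in order and stop at the first failure, so that every test meets the promise. Hence $\mathsf{Sat}$ is tractable, and both entailment problems are coNP-complete.

Suppose that $\mathsf{Ent}$ is hard. Then $\psi\mapsto A_\psi\cup\{\overline\xi\}$ shows that $\mathsf{Sat}$ is NP-hard, and both entailment problems are $\Pi_2^p$-complete.

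One of these cases holds by Proposition 4.2. If $\mathsf{Sat}$ is both in $\mathrm P$ and NP-complete, then $\mathrm{coNP}=\Pi_2^p$ and the two conclusions agree. ∎

**Proof of Proposition 5.3.** If $\mathsf{Sat}$ is trivial and $\mathsf{Ent}$ is hard, the well-founded model always exists. By Case 4 of Proposition 5.2, such an algorithm would give $\mathrm P=\mathrm{NP}$.

Let $\mathsf{Sat}$ be nontrivial, and let $\mathcal P$ be given by Lemma 5.2 for the rule sets $G(\varphi,A_\bot)$. If a 3CNF $\varphi$ has exactly one solution $\sigma$, then $X_\sigma$ is the only stable set of $G(\varphi,A_\bot)$, by Lemma 5.4. The well-founded model exists, and its true letters spell out $\sigma$. The algorithm would thus solve every uniquely satisfiable 3CNF in polynomial time. By the theorem of Valiant and Vazirani [19], this implies $\mathrm{NP}=\mathrm{RP}$. ∎
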